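\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{namedassumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IF}{\mathbb{IF}}
\newcommand{\EIF}{\mathbb{EIF}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gt}{\mathcal{G}_{\mathrm{trt}}}

\begin{document}

\title{Efficiency Bounds for Difference-in-Differences and\\ Event Studies: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the semiparametric efficiency theorem of Chen, Sant'Anna and Xie (2025) for Difference-in-Differences (DiD) and Event Study (ES) parameters with covariates and staggered adoption. The identification assumptions amount to saying that one vector of conditional mean contrasts has equal entries. A score must preserve this equality. For a weighted average of DiD influence functions, that requirement is the normal equation of generalized least squares, which gives the efficient weights. The proof needs no general theory of moment restriction models, no variational problem and no partitioned inverse. Outcomes may be unbounded, and propensity scores may approach zero.
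\end{abstract}

\section{Introduction}

Difference-in-Differences (DiD) and Event Study (ES) designs with several periods usually offer many ways to estimate the same causal effect. When trends are parallel throughout the panel, any pre-treatment period can be the baseline, and every cohort is informative about the untreated trend until it is treated. \citet{CSX}, henceforth CSX, found the best way to combine these comparisons. Their main result (Theorem 3.2, with Theorem 3.1 as the case of one treatment date) says that the efficient influence function (EIF) averages the influence functions of the individual comparisons, with weights given by an inverse conditional covariance matrix.

The statement is much simpler than its proof. CSX write the model as a system of sequential moment restrictions whose unknown functions include the propensity scores. They invoke Theorem 2.1 of \citet{AC}, solve the resulting variational problem, and reduce the solution using block inverses, Schur complements and the Sherman--Morrison formula. An induction then removes the moments that belong to other post-treatment periods. All of this is done for one treatment date. The staggered case takes a further calculation for the cohort shares and is otherwise argued by analogy.

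In this paper, we prove the staggered theorem directly. We (a) stack the comparisons into one vector, so that the model says exactly that a sum of its conditional means is a multiple of the vector of ones $\one$; (b) show that the tangent space consists of the mean-zero functions $S$ for which $\E[RS\mid X]$ is a multiple of $\one$, where $R$ is the inverse-probability-weighted residual of that vector; and (c) observe that the average of the influence functions with weights $w(X)$ meets this condition when
\[
\E[RR'\mid X]\,w(X)\ \text{ is a multiple of }\ \one .
\]
This is the equation that defines the weights of CSX.

The saving comes from using conditional means given the cohort. In these terms the restriction is linear and does not involve the propensity scores, so there is no nuisance block to eliminate. Linearity also lets us write down submodels that satisfy the restriction exactly. Since step (a) describes the whole model, no induction over periods is needed.

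Section \ref{sec:setup} sets out the design and its observable implications. Section \ref{sec:bound} states the efficiency results, and Section \ref{sec:concl} concludes. Appendix \ref{sec:proofs} contains all proofs.

\medskip
\textbf{Related Literature:} Theorems \ref{thm:single} and \ref{thm:main} are due to CSX, as is the choice of comparisons. Lemma \ref{lem:model} recasts their observational equivalence result and is proved again here. Our contribution is the proof, and we know of no earlier one besides theirs.

The tools are classical. Finding an EIF by exhibiting a gradient in the tangent space is the method of \citet{Newey}, \citet{BKRW} and \citet[Chapter 25]{vdV}. It was applied to treatment effects by \citet{Hahn} and to two-period DiD by \citet{SZ}. Truncating a score and then restoring a constraint with a bounded correction is a familiar device for constrained models \citep[see][]{BKRW}, which we use conditionally on the covariates. Among recent papers, \citet{Li} obtains bounds for data fusion under restrictions on outcome means by projecting an initial influence function. Closest in method are \citet{DK}, who study staggered DiD with time-varying covariates. They combine inverse-probability-weighted residuals by generalized least squares within each period, and verify membership in the tangent space under additional conditions. For the model considered here they refer to CSX. \citet{WER} derive EIFs under parallel trends assumptions that leave the observed distribution unrestricted.

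\section{Framework, target parameters, and observable restrictions}\label{sec:setup}

We use the framework of CSX. There are $T$ periods, and treatment is absorbing. The first treated period $G$ has support $\G\subseteq\{2,\dots,T,\infty\}$, which contains the never-treated cohort $\infty$. Let $\Gt=\G\setminus\{\infty\}$. The potential outcome in period $s$ under adoption date $k$ is $Y_s(k)$, and all potential outcomes are integrable. We observe $W=(Y,X,G)$, where $Y=(Y_1,\dots,Y_T)'$, $Y_s=Y_s(G)$, and $X$ is a vector of pre-treatment covariates. Write
\[
G_k=1\{G=k\},\quad \pi_k=\E[G_k],\quad p_k(X)=\E[G_k\mid X],\quad
m_{k,t,s}(X)=\E[Y_t-Y_s\mid G=k,X].
\]
We often omit the argument $X$. Conditional expectations are integrals against conditional distributions, relations between random variables hold almost surely (a.s.), and $|\cdot|$ is the Euclidean norm. The notation $u\propto\one$ means that all entries of $u$ are equal; the common value may depend on $X$ and may be zero.

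\begin{namedassumption}{S}[Sampling]\label{as:S}
The data are $n$ independent copies of $W$.
\end{namedassumption}

\begin{namedassumption}{O}[Overlap]\label{as:O}
$0<p_k(X)<1$ for all $k\in\G$.
\end{namedassumption}

\begin{namedassumption}{NA}[No anticipation]\label{as:NA}
$\E[Y_s(h)-Y_s(\infty)\mid G=h,X]=0$ whenever $h\in\Gt$ and $s<h$.
\end{namedassumption}

\subsection{Target parameters}

For $g\in\Gt$ and $g\le t\le T$, the group-time average treatment effect and its conditional version are
\begin{align*}
ATT(g,t)&=\E[Y_t(g)-Y_t(\infty)\mid G=g],\\
CATT(g,t,X)&=\E[Y_t(g)-Y_t(\infty)\mid G=g,X].
\end{align*}
For an event time $e\ge0$ such that $\G_e=\{g\in\Gt:g+e\le T\}$ is nonempty, the event study parameter is
\begin{equation}\label{eq:ES}
ES(e)=\sum_{g\in\G_e}q_{g,e}\,ATT(g,g+e),\qquad q_{g,e}=\frac{\pi_g}{\sum_{h\in\G_e}\pi_h}.
\end{equation}

\subsection{Parallel trends and DiD comparisons}

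\begin{namedassumption}{PT-All}[Parallel trends]\label{as:PT}
For $s=2,\dots,T$, the conditional mean $\E[Y_s(\infty)-Y_{s-1}(\infty)\mid G=k,X]$ is the same for all $k\in\G$.
\end{namedassumption}

The model $\mathbf{P}$ is the set of laws of $W$ generated under Assumptions \ref{as:O}, \ref{as:NA} and \ref{as:PT}. Fix a pair $(g,t)$ with $t\ge g$. CSX index their comparisons by a cohort $h$ and a period $s$ in the set
\[
J=\{(g,1)\}\cup\{(h,s):h\in\Gt,\ 2\le s<h\}.
\]
We define a vector $Z$ indexed by $J$, and its conditional mean in each cohort, by
\begin{equation}\label{eq:Z}
Z_{h,s}=G_g(Y_t-Y_1)-G_\infty(Y_t-Y_s)-G_h(Y_s-Y_1),\qquad \mu_k(X)=\E[Z\mid G=k,X].
\end{equation}
The $(h,s)$ entry of $\sum_{k\in\G}\mu_k$ is the conditional DiD estimand $m_{g,t,1}-m_{\infty,t,s}-m_{h,s,1}$. Apart from overlap and integrability, the model says only that these estimands agree.

\begin{lemma}[Observable restrictions]\label{lem:model}
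A law of $W$ belongs to $\mathbf{P}$ if and only if it satisfies Assumption \ref{as:O}, the variables $Y_s$ and $m_{\infty,s,1}(X)$ are integrable for every $s$, and
\begin{equation}\label{eq:model}
\sum_{k\in\G}\mu_k(X)=\tau(X)\,\one\quad\text{for some scalar function }\tau .
\end{equation}
In that case $\tau(X)=CATT(g,t,X)$, and hence $\pi_g\,ATT(g,t)=\E[G_g\tau(X)]$.
\end{lemma}

\section{Semiparametric efficiency for DiD and ES parameters}\label{sec:bound}

Let $P\in\mathbf{P}$ be the true law, and let $L_0^2$ be the space of mean-zero, square-integrable functions of $W$ under $P$. Define
\begin{equation}\label{eq:R}
R=\frac{Z-\mu_G(X)}{p_G(X)},\qquad
\Omega^*_{gt}(X)=\E[RR'\mid X]=\sum_{k\in\G}\frac{\Cov(Z\mid G=k,X)}{p_k(X)} .
\end{equation}
The formulas of CSX contain the inverse of this matrix, so their theorems presuppose the following condition.

\begin{namedassumption}{V}[Well-defined weights]\label{as:V}
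For each pair $(g,t)$ entering the target parameter, $\Omega^*_{gt}(X)$ is a.s.\ finite and nonsingular.
\end{namedassumption}

Conditioning on the cohort gives, for any square-integrable $S$,
\begin{equation}\label{eq:key}
\E[R\mid G,X]=0,\qquad \E[RS\mid X]=\sum_{k\in\G}\Cov(Z,S\mid G=k,X).
\end{equation}

Efficiency has its usual meaning. A \emph{regular submodel} is a path $\varepsilon\mapsto P_\varepsilon$ in $\mathbf{P}$ with $P_0=P$ that is differentiable in quadratic mean at zero, with score $S\in L_0^2$, and that permits differentiation under the integral sign. With a dot or $\partial_\varepsilon$ denoting the derivative at zero, the last requirement means precisely that
\begin{equation}\label{eq:reg}
\dot\mu_k(X)=\Cov(Z,S\mid G=k,X),\qquad
\partial_\varepsilon\E_\varepsilon[G_g\tau_\varepsilon(X)]=\E[G_g\tau S]+\E[G_g\dot\tau]
\end{equation}
for all $k$ and each pair $(g,t)$ entering the target. Remark \ref{rem:paths} shows that the details of this convention do not matter. The \emph{tangent space} is the closed linear span of the scores. A \emph{gradient} of a parameter $\theta$ is a function $\varphi\in L^2_0$ with $\dot\theta=\E[\varphi S]$ along every regular submodel. The EIF is the unique gradient in the tangent space, and the efficiency bound is its second moment.

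\begin{lemma}[Tangent space]\label{lem:tangent}
Under Assumptions \ref{as:O}, \ref{as:NA}, \ref{as:PT} and \ref{as:V}, the tangent space is
\[
\mathcal{T}=\{S\in L_0^2:\ \E[RS\mid X]\propto\one\}.
\]
\end{lemma}

By \eqref{eq:key} and \eqref{eq:reg}, $\E[RS\mid X]$ lists the rates at which the conditional DiD estimands change in the direction $S$. The lemma says that a direction is available exactly when these rates are equal.

\subsection{Designs with one treatment date}

We state the two-cohort case first because its formulas are shorter. When $\G=\{g,\infty\}$, the comparisons differ only in the baseline $s\in\{1,\dots,g-1\}$, and $Z_{g,s}=(G_g-G_\infty)(Y_t-Y_s)$. Writing $\Cov_k$ for covariance given $G=k$ and $X$, the $(s,s')$ entry of $\Omega^*_{gt}$ is
\[
\frac{\Cov_g(Y_t-Y_s,Y_t-Y_{s'})}{p_g}+\frac{\Cov_\infty(Y_t-Y_s,Y_t-Y_{s'})}{p_\infty}.
\]
CSX call this matrix $V^*_{gt}$. Let $\IF$ stack the two-period influence functions
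\begin{equation}\label{eq:IFsingle}
\IF_{g,s}=\frac1{\pi_g}\Big(G_g-\frac{p_g}{p_\infty}G_\infty\Big)(Y_t-Y_s-m_{\infty,t,s})-\frac{G_g}{\pi_g}ATT(g,t),
\end{equation}
and let $V_{gt}=\Cov(\IF\mid X)$.

\begin{theorem}[CSX, Theorem 3.1]\label{thm:single}
Let $\G=\{g,\infty\}$, and let Assumptions \ref{as:S}, \ref{as:O}, \ref{as:NA}, \ref{as:PT} and \ref{as:V} hold. Then
\[
\frac{\one'V_{gt}^{-1}}{\one'V_{gt}^{-1}\one}\,\IF=\frac{\one'(V^*_{gt})^{-1}}{\one'(V^*_{gt})^{-1}\one}\,\IF .
\]
If this function is square integrable, it is the EIF of $ATT(g,t)$, and the efficiency bound is
\[
\frac1{\pi_g^2}\,\E\left[G_g\big(CATT(g,t,X)-ATT(g,t)\big)^2+\frac{p_g^2\,\det V^*_{gt}}{\sum_{s,s'}(-1)^{s+s'}\det V^*_{gt,ss'}}\right].
\]
Here $V^*_{gt,ss'}$ is $V^*_{gt}$ without row $s$ and column $s'$, and an empty determinant equals one.
\end{theorem}

\subsection{Designs with staggered adoption}

For general $\G$, let $\IF$ stack the following functions over $(h,s)\in J$:
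\begin{align}
\IF_{h,s}={}&\frac{G_g}{\pi_g}\big(Y_t-Y_1-m_{\infty,t,s}-m_{h,s,1}-ATT(g,t)\big)\nonumber\\
&-\frac{p_g}{p_\infty}\frac{G_\infty}{\pi_g}(Y_t-Y_s-m_{\infty,t,s})
-\frac{p_g}{p_h}\frac{G_h}{\pi_g}(Y_s-Y_1-m_{h,s,1}).\label{eq:IF}
\end{align}
Let $\Omega_{gt}=\Cov(\IF\mid X)$. Expanding \eqref{eq:R}, the entry of $\Omega^*_{gt}$ in row $(h,s)$ and column $(h',s')$ is
\begin{align*}
&\frac{\Cov_g(Y_t-Y_1,Y_t-Y_1)}{p_g}+\frac{\Cov_\infty(Y_t-Y_s,Y_t-Y_{s'})}{p_\infty}
+1\{h=h'\}\frac{\Cov_h(Y_s-Y_1,Y_{s'}-Y_1)}{p_h}\\
&\qquad-1\{h=g\}\frac{\Cov_g(Y_t-Y_1,Y_s-Y_1)}{p_g}-1\{h'=g\}\frac{\Cov_g(Y_t-Y_1,Y_{s'}-Y_1)}{p_g}.
\end{align*}
Thus $\IF$, $\Omega_{gt}$ and $\Omega^*_{gt}$ are the objects used by CSX.\footnote{We correct two misprints. Their display defining the staggered influence functions adds $G_g\,ATT(g,t)/\pi_g$; it must be subtracted, as in their single-date formula, for the mean to be zero. Also, the indicator that we write as $1\{h=h'\}$ is missing a prime in their formula for $\Omega^*_{gt}$.}

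\begin{theorem}[CSX, Theorem 3.2]\label{thm:main}
Let Assumptions \ref{as:S}, \ref{as:O}, \ref{as:NA}, \ref{as:PT} and \ref{as:V} hold.
\begin{enumerate}
\item[(a)] The EIF of $\pi_g$ is $G_g-\pi_g$.
\item[(b)] For $t\ge g$,
\[
\EIF^{att(g,t)}:=\frac{\one'\Omega_{gt}^{-1}}{\one'\Omega_{gt}^{-1}\one}\,\IF
=\frac{\one'(\Omega^*_{gt})^{-1}}{\one'(\Omega^*_{gt})^{-1}\one}\,\IF .
\]
If this function is square integrable, it is the EIF of $ATT(g,t)$.
\item[(c)] If $\EIF^{att(g,g+e)}$ is square integrable for each $g\in\G_e$, the EIF of $ES(e)$ is
\[
\sum_{g\in\G_e}\left[q_{g,e}\,\EIF^{att(g,g+e)}
+\frac{ATT(g,g+e)}{\sum_{h\in\G_e}\pi_h}\Big(G_g-\pi_g-q_{g,e}\sum_{h\in\G_e}(G_h-\pi_h)\Big)\right].
\]
\end{enumerate}
In each case the efficiency bound is the second moment of the EIF. For $ATT(g,t)$ it equals
\begin{equation}\label{eq:bound}
\frac1{\pi_g^2}\,\E\left[G_g\big(CATT(g,t,X)-ATT(g,t)\big)^2+\frac{p_g^2}{\one'(\Omega^*_{gt})^{-1}\one}\right].
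\end{equation}
\end{theorem}

The weight vector $w$ in part (b) has two properties, and each has one role in the proof. The equation $w'\one=1$ makes $w'\IF$ a gradient. The equation $\Omega^*_{gt}w\propto\one$ places it in the tangent space.

\begin{remark}[Choice of submodels]\label{rem:paths}
Some convention such as \eqref{eq:reg} is unavoidable, because even the mean of an unbounded variable need not be differentiable along a path that is differentiable in quadratic mean. The proof of Lemma \ref{lem:tangent} constructs explicit submodels with bounded likelihood ratios, called tilts, whose scores are dense in $\mathcal{T}$. Take any other class of submodels that includes the tilts and whose scores obey the linearized restriction $\E[RS\mid X]\propto\one$. If the target has a gradient $\psi$ relative to that class, the difference between $\psi$ and the function in Theorem \ref{thm:main} is orthogonal to the scores of all tilts, and hence to $\mathcal{T}$. The EIF is therefore the same.
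\end{remark}

\section{Conclusion}\label{sec:concl}

Under parallel trends in all periods, the DiD model requires a finite list of conditional estimands to coincide, and its tangent space requires their derivatives to coincide. The weights of CSX are those for which the averaged influence function meets the second requirement. One argument therefore covers single and staggered treatment dates. We have not revisited estimation; CSX construct estimators that attain the bound under further regularity conditions.

\appendix
\section{Proofs of the results}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:model}]
The $(h,s)$ entry of $\sum_k\mu_k$ equals
\[
(m_{g,t,1}-m_{\infty,t,1})-(m_{h,s,1}-m_{\infty,s,1}),
\]
and the second bracket vanishes at $(h,s)=(g,1)$. So \eqref{eq:model} holds if and only if
\begin{equation}\label{eq:pre}
m_{h,s,1}=m_{\infty,s,1}\quad\text{for all }h\in\Gt\text{ and }s<h,
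\end{equation}
and then $\tau=m_{g,t,1}-m_{\infty,t,1}$. Summing over periods shows that Assumption \ref{as:PT} is equivalent to
\begin{equation}\label{eq:PT}
\E[Y_s(\infty)-Y_1(\infty)\mid G,X]=m_{\infty,s,1}(X)\quad\text{for all }s .
\end{equation}
For a law in $\mathbf{P}$, \eqref{eq:PT} makes $m_{\infty,s,1}(X)$ integrable. Together with Assumption \ref{as:NA}, it gives \eqref{eq:pre} and $\tau=CATT(g,t,X)$.

Conversely, given a law with the stated properties, set $Y_s(h)=Y_s$ for $h\in\Gt$. Set $Y_s(\infty)=Y_s$ if $s<G$, and $Y_s(\infty)=Y_1+m_{\infty,s,1}(X)$ if $s\ge G$. These potential outcomes are integrable, reproduce $Y$, and satisfy Assumption \ref{as:NA}. By \eqref{eq:pre} they satisfy \eqref{eq:PT}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tangent}]
\emph{Step 1: every score lies in $\mathcal{T}$.} Differentiating \eqref{eq:model} along a regular submodel and using \eqref{eq:key} and \eqref{eq:reg} gives
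\begin{equation}\label{eq:lin}
\E[RS\mid X]=\dot\tau(X)\,\one .
\end{equation}
The set $\mathcal{T}$ is linear. It is closed because, by the conditional Cauchy--Schwarz inequality, $S_j\to S$ in $L^2$ implies $\E[RS_j\mid X]\to\E[RS\mid X]$ in probability. Hence $\mathcal{T}$ contains the tangent space.

\smallskip
\emph{Step 2: explicit submodels.} Let $a(G,X)$ and $b(W)$ be bounded functions such that
\begin{equation}\label{eq:ab}
\E[a]=0,\qquad \E[b\mid G,X]=0,\qquad \E[Rb\mid X]\propto\one,\qquad \E[Yb\mid G,X]\text{ is bounded}.
\end{equation}
For small $|\varepsilon|$, define the \emph{tilt} $dP_\varepsilon=(1+\varepsilon a)(1+\varepsilon b)\,dP$. This is a probability law equivalent to $P$. The square root of its density is $1+\varepsilon(a+b)/2+O(\varepsilon^2)$ uniformly, so the path is differentiable in quadratic mean with score $a+b$. The first factor changes only the law of $(G,X)$, and the second only the law of $Y$ given $(G,X)$. Therefore
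\[
\E_\varepsilon[Y\mid G,X]=\E[Y\mid G,X]+\varepsilon\,\E[Yb\mid G,X],\qquad
\mu_{k,\varepsilon}=\mu_k+\varepsilon\Cov(Z,a+b\mid G=k,X).
\]
The slopes are bounded, so the integrability conditions in Lemma \ref{lem:model} persist, as does overlap. By \eqref{eq:key}, $\sum_k\mu_{k,\varepsilon}=\tau\one+\varepsilon\,\E[Rb\mid X]\propto\one$. Thus $P_\varepsilon\in\mathbf{P}$. For every pair $(g,t)$, the display gives the first identity in \eqref{eq:reg} and shows that $\tau_\varepsilon=\tau+\varepsilon\dot\tau$ with $\dot\tau$ bounded. The second identity follows by differentiating the polynomial $\E[(1+\varepsilon a)(1+\varepsilon b)G_g(\tau+\varepsilon\dot\tau)]$. So every tilt is a regular submodel.

\smallskip
\emph{Step 3: the scores of tilts are dense in $\mathcal{T}$.} Write $f^\circ=f-\E[f\mid G,X]$. Any $S\in\mathcal{T}$ is the sum of $\E[S\mid G,X]$ and $b=S^\circ$. The first term is an $L^2$ limit of bounded mean-zero functions $a(G,X)$. The second satisfies $\E[Rb\mid X]=\E[RS\mid X]\propto\one$, but may be unbounded. We truncate it and then restore this condition. Put
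\[
U=\Big(\frac{R}{1+|R|}\Big)^{\!\circ},\qquad M=\E[RU'\mid X]=\E\Big[\frac{RR'}{1+|R|}\,\Big|\,X\Big].
\]
Then $|U|\le2$, and $M$ is positive definite because $\Omega^*_{gt}$ is. For $j\ge1$, let
\[
r_j=\big(b\,1\{|b|>j\}\big)^\circ,\qquad c_j=M^{-1}\E[Rr_j\mid X],\qquad b_j=1_{A_j}\,(b-r_j+U'c_j),
\]
where $A_j$ is the event, determined by $X$, that $|c_j|\le1$ and $\max_k\E[\,|Y|\mid G=k,X]\le j$.

Since $b-r_j=(b\,1\{|b|\le j\})^\circ$, we have $|b_j|\le 2j+2$ and $\E[b_j\mid G,X]=0$, and also $|\E[Yb_j\mid G,X]|\le j(2j+2)$. The choice of $c_j$ gives $\E[Rb_j\mid X]=1_{A_j}\E[Rb\mid X]\propto\one$. So $b_j$ satisfies \eqref{eq:ab}.

Finally, $\E[r_j^2\mid X]\le\E[b^21\{|b|>j\}\mid X]$, which tends to zero a.s.\ and in mean. Hence $r_j\to0$ in $L^2$. By the conditional Cauchy--Schwarz inequality $c_j\to0$ a.s., and so $1_{A_j}\to1$ a.s. Dominated convergence now gives
\[
|b_j-b|\le(1-1_{A_j})|b|+|r_j|+2\min\{|c_j|,1\}\longrightarrow0\quad\text{in }L^2.\qedhere
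\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Since $G_g$ is bounded, $\dot\pi_g=\E[G_gS]$ along every submodel. So $G_g-\pi_g$ is a gradient. It is also the score of the tilt with $a=G_g-\pi_g$ and $b=0$.

\smallskip
(b) Write $\theta=ATT(g,t)$. By \eqref{eq:model}, $m_{\infty,t,s}+m_{h,s,1}=m_{g,t,1}-\tau$ for all $(h,s)\in J$. Substituting this in the first line of \eqref{eq:IF} gives
\begin{equation}\label{eq:split}
\pi_g\,\IF=G_g(\tau-\theta)\,\one+p_gR .
\end{equation}
Let $v=1/\big(\one'(\Omega^*_{gt})^{-1}\one\big)$ and $w=v\,(\Omega^*_{gt})^{-1}\one$, so that $w'\one=1$ and $\Omega^*_{gt}w=v\one$. Because $\E[R\mid G,X]=0$, \eqref{eq:split} implies
\[
\pi_g^2\,\Omega_{gt}=p_g(1-p_g)(\tau-\theta)^2\,\one\one'+p_g^2\,\Omega^*_{gt}.
\]
Hence $\Omega_{gt}$ is positive definite and $\Omega_{gt}w\propto\one$. With $w'\one=1$, this forces $w=\Omega_{gt}^{-1}\one/(\one'\Omega_{gt}^{-1}\one)$. Both expressions in (b) therefore equal
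\[
\varphi=w'\IF=\frac{G_g(\tau-\theta)}{\pi_g}+\frac{p_g\,w'R}{\pi_g}.
\]
Suppose that $\varphi$ is square integrable. Its first term is $\E[\varphi\mid G,X]$ and has mean zero. So $\varphi\in L_0^2$, and its two terms are square integrable and orthogonal.

The function $\varphi$ lies in the tangent space by Lemma \ref{lem:tangent}, because
\[
\E[R\varphi\mid X]=\frac{p_g}{\pi_g}\,\Omega^*_{gt}w=\frac{p_g\,v}{\pi_g}\,\one .
\]
To see that it is a gradient, multiply \eqref{eq:lin} by $w'$ to get $\dot\tau=\E[w'RS\mid X]$. Differentiating $\pi_{g,\varepsilon}\theta_\varepsilon=\E_\varepsilon[G_g\tau_\varepsilon]$ then gives
\[
\pi_g\dot\theta=\E[G_g(\tau-\theta)S]+\E[p_g\dot\tau]
=\E[G_g(\tau-\theta)S]+\E[p_g\,w'R\,S]=\pi_g\,\E[\varphi S].
\]
Thus $\varphi$ is the EIF. Formula \eqref{eq:bound} follows from the orthogonality of its two terms and $\E[(w'R)^2\mid X]=w'\Omega^*_{gt}w=v$.

\smallskip
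(c) Apply the product and quotient rules to \eqref{eq:ES}, using the gradients from (a) and (b). This shows that the displayed function is a gradient of $ES(e)$. It is a linear combination of elements of the tangent space, so it is the EIF.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Take $\G=\{g,\infty\}$ in Theorem \ref{thm:main}(b). Every index in $J$ has $h=g$, so \eqref{eq:IF} reduces to \eqref{eq:IFsingle}, $\Omega_{gt}=V_{gt}$ and $\Omega^*_{gt}=V^*_{gt}$. By Cramer's rule, $\one'(V^*_{gt})^{-1}\one=\sum_{s,s'}(-1)^{s+s'}\det V^*_{gt,ss'}/\det V^*_{gt}$. Substituting this in \eqref{eq:bound} gives the stated bound.
\end{proof}

\end{document}
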